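# Unlabeled Motion Planning for Unit Discs amid Obstacles: Constant Separation Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unlabeled motion planning for $m$ unit-disc robots in a planar polygonal workspace with any number of holes. Earlier guarantees for such workspaces restrict the obstacles near each start and target position. We show that distance between the positions is enough.

Suppose that the $2m$ positions are pairwise at least $2+2\sqrt3\approx5.46$ apart, and that each component of the free space contains equally many start and target positions. Then a solution exists, and one whose total length is within an absolute constant factor of the optimum can be computed in polynomial time. Separation $4.8$ does not suffice, even with three robots and one hole, so the bound $4$ for simple polygons does not extend.

If the start positions are pairwise at least $18$ apart, and so are the target positions, then feasibility can be decided in polynomial time with no further assumption. In three dimensions, no separation guarantees a solution.

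## 1 Introduction

In unlabeled multi-robot motion planning, identical robots must travel from a set of start positions to a set of target positions without collisions, and any robot may take any target. For unit discs in a polygon with holes the problem is PSPACE-hard [1]. In a simple polygon it becomes easy once the positions are far enough apart: it then suffices to count the start and target positions in each component of the free space [3].

Holes add a new difficulty. A robot can protrude through an opening that is too narrow to pass, and thereby block a corridor that it cannot enter. In a simple polygon with separation $4$, these dependencies form a forest and can be resolved in order [3]. With holes they can be cyclic. Banyassady et al. [5] therefore close their paper by asking whether conditions like their separation bounds can guarantee a solution, and an efficient algorithm, amid obstacles. We show that a separation bound alone does.

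**Related work.** Adler et al. [3] solve the problem in simple polygons when all positions are at least $4$ apart. Banyassady et al. [5] distinguish the *monochromatic* separation $\mu$, among start positions and among target positions, from the *bichromatic* separation $\beta$, between a start and a target. They give algorithms for simple polygons with smaller $\beta$, and unsolvable instances for $\mu<4$ and for $\beta<3$. Abrahamsen and Halperin [2] list the transition between easy and hard instances among their open problems.

All guarantees that we know for polygons with holes make an assumption about the obstacles.

- Turpin et al. [15] need the free space around each position to be star-shaped.
- Solovey et al. [14] obtain total length $\mathrm{OPT}+4m$ with separation $4$ and clearance $\sqrt5$ between positions and obstacles. Dergachev and Avdeev [7] lower this separation to $2\sqrt3$.
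- Solomon and Halperin [13] and Agarwal et al. [4] treat labeled robots whose positions lie in obstacle-free discs of radius $2$.
- Farhana, Filtser and Goldshtein [9] obtain a constant-factor approximation with separation about $3.291$ and clearance about $1.354$, among other trade-offs. They also show that their class of *weakly monotone* plans can fail below this clearance.

**Contributions.** Call an instance *balanced* if every component of the free space contains equally many start and target positions. This is necessary for a solution.

Our main result (Theorem 14) is that every balanced planar instance with $\mu=\beta=2+2\sqrt3$ is solvable. Obstacles are arbitrary, and robots may touch them in their start and target positions. A plan of total length $O(\mathrm{OPT})$ can be computed in polynomial time. We need more separation than [9, 14], and Section 3 shows that this is unavoidable: without clearance, $4.8$ is not enough. It also shows that the result has no analogue in three dimensions.

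In Section 5 we drop the bichromatic separation. For $\mu=18$ we give a complete polynomial-time algorithm (Theorem 17). For this $\mu$, every balanced instance is solvable if the free space is connected or if $\beta=3$, and the value $3$ is optimal.

The idea is as follows. The segment between two overlapping robots contains no obstacle. So if they overlap through a narrow opening, they cannot leave that opening while they keep overlapping. The forbidden region in their coordination diagram [11] is therefore bounded, and they can steer around it.

Lemma 3 of [3], on interference in simple polygons, is a precursor of this observation. We also use the remote components of [5], the assignment of [14], and the chain moves of pebble motion [10]. Robots already step aside in [4, 9, 13], but there they use room that the input guarantees.

## 2 Definitions and notation

We mostly follow [5]. The *workspace* $\mathcal W$ is a bounded polygonal region with $n$ edges, possibly with holes. The *obstacle space* $\mathcal O$ is the closure of its complement, and the *free space* $\mathcal F$ is the set of points at distance at least $1$ from $\mathcal O$. We write $D_r(x)$ for the open disc of radius $r$ about $x$, and $\overline D_r(x)$ for its closure. Robots at $x$ and $y$ collide if $|xy|<2$. The *aura* of $x$ is $D_2(x)$. The *core* $N(x)$ is the component of $\mathcal F\cap D_2(x)$ that contains $x$.

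We are given sets $S,T\subset\mathcal F$ of $m$ start and $m$ target positions. A *solution* is a continuous collision-free motion in $\mathcal F$ from $S$ to $T$, and $\mathrm{OPT}$ is the infimum of the total path length over all solutions. The *charge* of a set is its number of start positions minus its number of target positions. The separations $\mu$ and $\beta$ are lower bounds on distances. Running times refer to the real RAM with the usual operations on arc lengths and constant-degree algebraic curves. Constants hidden by $O(\cdot)$ are absolute.

A *shortest path* is always one in $\mathcal F$, parametrized by arc length. It is a $C^1$ concatenation of segments and of unit-radius arcs about vertices of $\mathcal W$, and can be computed in polynomial time [6]. Part (i) of the next lemma is classical for curves of bounded curvature; compare [8].

**Lemma 1.** *Let $\gamma$ be a shortest path.*

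*(i) A subpath of length $\sigma\in(0,\pi]$ has a chord of length at least $2\sin(\sigma/2)$, at angle at most $\sigma/2$ to its initial tangent. In particular, it avoids both open unit discs tangent to it at its first point.*

*(ii) Suppose the distance from $x$ to $\gamma(\sigma)$ has a local maximum at an interior parameter $\sigma$. Then the segment $x\gamma(\sigma)$ contains an obstacle point at distance $1$ from $\gamma(\sigma)$. If $x\in\mathcal F$, the maximum is therefore at least $2$.*

*Proof.* (i) The tangent turns at rate at most $1$. Projecting the chord onto the tangent at the midpoint gives at least $\int_0^\sigma\cos(\tau-\sigma/2)\,d\tau=2\sin(\sigma/2)$. Projecting it onto either direction at angle $\pi/2-\sigma/2$ to the initial tangent gives at least $\int_0^\sigma\cos(\pi/2-\sigma/2+\tau)\,d\tau=0$. This bounds the angle. A chord at angle $\psi$ ends inside a tangent disc only if it is shorter than $2\sin\psi$.

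(ii) Squared distance is strictly convex along a segment, so the piece after $\sigma$ is an arc about an obstacle point. The distance has a maximum there only if that point lies on $x\gamma(\sigma)$. ∎

**Lemma 2.** *Two points in the same component $C$ of $\mathcal F\cap\overline D_2(c)$ are joined in $C$ by a path of length $O(1)$.*

*Proof.* Consider a segment or arc of $\partial\mathcal F$ in $\overline D_2(c)$. The unit segments from its points to their nearest obstacle points sweep a rectangle or sector whose area is at least half its length. These regions lie in $\overline D_3(c)$. Their interiors are disjoint, since a point inside such a unit segment has a unique nearest obstacle point. Hence $\partial C$ has length $O(1)$.

Each component of $\mathbb R^2\setminus C$ has a connected boundary. So the two points $x,y$ are joined by a simple path in $\partial C\cup(xy\cap C)$. ∎

## 3 Separation bounds amid obstacles

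We first show that a single hole raises the required separation.

**Lemma 3.** *There is an unsolvable instance with three robots in a polygon with one hole, in which all six positions lie in one component of the free space and are pairwise more than $4.8$ apart. The bichromatic separation can be made arbitrarily large.*

*Proof.* **Construction.** Let $u(\theta)=(\cos\theta,\sin\theta)$, and fix a small angle $\varepsilon>0$. The hole is, for now, the single point $o=(0,0)$. Place four *walls*, which are rays, as follows.

| Initial point | Direction |
|---|---|
| $v_1=2u(90^\circ-\varepsilon)$ | $u(90^\circ-\varepsilon)$ |
| $v_2=2u(210^\circ)$ | $(-1,0)$ |
| $w=(0,-2)$ | $(0,-1)$ |
| $q=w+2u(30^\circ+\varepsilon)$ | $u(-60^\circ+\varepsilon)$ |

The segments $ov_1$, $ov_2$ and $wq$ have length $2$. Their midpoints $e_1,e_2,e_3$ are their only free points. Since $|oq|<2$, the segment $oq$ has no free point. Let $\Delta$ be the triangle $owq$.

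The walls and the four segments from $o$ divide the plane into four sectors. We form three closed rooms:

- $R_1$ is the sector from $oq$ to $ov_1$, cut off by a convex polygon inside $D_4(w)$.
- $R_2$ is the sector from $ov_1$ to $ov_2$, cut off by a convex polygon inside $D_3(e_1)$.
- $R_3$ is the sector from $ov_2$ to $ow$, cut off by a convex polygon inside $D_3(e_2)$, together with $\Delta$.

The polygons approximate the discs closely enough for the paths below to be free. The rest of the fourth sector is a widening *hall*, which we cut off far away. The workspace is the union of the rooms and the hall, with $o$ and the walls as obstacles.

The targets lie deep in the hall, far from each other. The start positions are
$$s_1=q+u(30^\circ+2\varepsilon),\qquad s_2=(-1.1,\,2.65),\qquad s_3=(-2,\,-2.1).$$
As $\varepsilon\to0$ we have $s_1\to(3\sqrt3/2,-1/2)$, and all three squared distances tend to values above $23.3>4.8^2$. Also $|s_1w|<3$, $|s_2e_1|<2$ and $|s_3e_2|<2$.

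The following paths are free and connect all positions.

- From $s_1$, follow the upper boundary of the convex hull of $D_1(q)\cup D_1(o)$ to $e_1$.
- From $e_1$, follow the unit circle about $o$ counterclockwise to $(0,-1)$, then the unit circle about $w$ clockwise to $e_3$. Enter the hall parallel to the wall at $q$.
- From $s_2$, go straight to $(-1,0)$.
- From $s_3$, go straight to $2.5u(240^\circ)$ and then to $u(240^\circ)$.

**The rooms are small.** We claim that
$$R_1\cap\mathcal F\subset D_3(w),\qquad R_2\cap\mathcal F\subset D_2(e_1),\qquad R_3\cap\mathcal F\subset D_2(e_2).\tag{1}$$
Write $D_r(c)$ for the claimed disc. The room lies in $D_{r+1}(c)$. Each of the segments $oq,ov_1,ov_2,wq$ that bounds the room has its midpoint in $D_r(c)$. The close cases are $|we_1|<3$ and $|e_2e_3|^2=4-2\sqrt3\sin\varepsilon$.

Let $x$ be a free point of the room, and move from $x$ directly away from $c$ until the boundary of the room is reached. If we reach an obstacle, then $|cx|<r$. Otherwise $x$ lies in a triangle $cyz$, where $y$ is an endpoint and $z$ the midpoint of one of the segments. Let $y'$ be the point of $yc$ at distance $\min(1,|yc|)$ from $y$. The triangle $cy'z$ lies in $D_r(c)$, and the triangle $yy'z$ has no free points except possibly $y'$ and $z$. This proves (1).

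**There is no solution.** Suppose that some robot reaches $e_3$, and consider the motion up to the first such time. Robots change rooms only at $e_1$ and $e_2$.

The room $R_3$ never holds two robots, since by (1) the second would collide on arriving at $e_2$. The room $R_1$ never becomes empty. Indeed, when its last robot leaves through $e_1$, the other two cannot be in $R_2$ by (1), so both would be in $R_3$.

Let $\alpha(x)$ be the clockwise angle from $(0,1)$ to $x-w$. The part of $R_1$ with $\alpha<\alpha(e_1)$ lies in $D_1(o)$, so it is not free. By (1), no free point of $R_1$ lies on the ray from $w$ through $q$. Hence every robot in $R_1$ satisfies $0<\alpha(e_1)\le\alpha<\alpha(q)$. Robots enter and leave $R_1$ only at $e_1$, so the maximum of $\alpha$ over these robots varies continuously.

The robot that reaches $e_3$ crosses $\Delta$ from $\alpha=0$ to $\alpha=\alpha(q)$. At some time it is therefore on the same ray from $w$ as a robot in $R_1$. Both have distance in $[1,3)$ from $w$, so they collide.

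**A proper polygon.** The configuration spaces for robots of radius $1-\eta$ are compact, and decrease to the one for radius $1$ as $\eta\to0$. A decreasing intersection of compact connected sets is connected, and a connected semi-algebraic set is path-connected. So the instance remains unsolvable for some $\eta>0$. Thicken $o$ and the walls by less than $\eta$, and scale by $1/(1-\eta)$. ∎

The bichromatic lower bound of [5] persists for arbitrarily large $\mu$.

**Lemma 4.** *For every $\mu$ and every $\beta<3$ there is a balanced unsolvable instance.*

*Proof.* In the construction above, replace the walls at $v_1,v_2$ by one wall from $o$ in direction $(-1,0)$. Let $R_1$ be the region above this wall, the segment $oq$ and the wall at $q$, cut off inside $D_4(w)$. Below it are two large halls joined through $\Delta$.

One robot has start $s_1$ and target $e_1$, whose distance tends to $3$. It stays in $D_3(w)$ with $0<\alpha<\alpha(q)$. A second robot has its start deep in one hall and its target deep in the other. It must cross $\Delta$, and the two collide as before. Thicken and scale as above. ∎

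**Lemma 5.** *For every $\rho$ there is a balanced unsolvable instance with two unit balls in $\mathbb R^3$ and $\mu=\beta=\rho$, in a polyhedron homeomorphic to a ball.*

*Proof.* We may assume $\rho\ge2$. From the box $[-1,3\rho+1]\times[-\frac32,\frac32]\times[-1,1]$ remove the ridge $|y|\le\frac14$, $z\le-0.98$. Every free center has $z=0$ and $0<|y|\le\frac12$, and the lanes $y=\pm\frac12$ are free. One robot must go from $x=0$ to $x=3\rho$ in one lane, and the other from $x=\rho$ to $x=2\rho$ in the other lane. They collide when their $x$-coordinates agree. ∎

## 4 Well-separated positions

We now show that in the plane one robot can get past another that blocks it through a narrow opening, provided the latter has some room to travel.

### 4.1 Preliminaries

**Gaps.** A *gap* is a segment $pq$ with $p,q\in\mathcal O$ and $0<|pq|<2$. We denote its midpoint by $M$. A *collision* is a pair $(a,b)$ of free points with $|ab|<2$. It *straddles* the gap if $ab$ meets $pq$.

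A gap contains no free point, and the segment of a collision contains no obstacle point. So the two segments then cross properly, at a point $X$ interior to both.

**Lemma 6.** *If one member of a connected family of collisions straddles $pq$, then all do. Both points of such a collision lie in $D_2(M)$, and neither changes its side of the line $pq$ within the family.*

*Proof.* Intersecting is a closed condition, and crossing properly is an open one. For the distance bound, assume that $X$ lies on $pM$. Then $|XM|<1-|pX|\le|aX|$. Hence $|bM|\le|bX|+|XM|<|ab|<2$, and symmetrically $|aM|<2$. ∎

**Lemma 7.** *If $(a,b)$ is a collision and $a\notin N(b)$, then it straddles a gap.*

*Proof.* Let $ab$ be horizontal, and let $K\subset D_2(b)$ be the closed disc with diameter $ab$. The points $a,b$ lie in different components of $\mathcal F\cap K$. By planar duality, a curve in $K\setminus\mathcal F$ joins the upper and lower open semicircles of $K$.

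This curve is covered by discs $D_1(p)$ with $p\in\mathcal O$. Each such disc is larger than $K$ and avoids $a,b$. It therefore meets $\partial K$ in a single arc, either upper or lower, and its center lies on the same side of the line $ab$ as that arc. Hence an upper disc $D_1(p)$ and a lower disc $D_1(q)$ share a point $z\in K$, and $pq$ is a gap. By symmetry, assume that $z$ is not below the line.

The convex set $D_1(q)\cap K$ meets the line. Since $D_1(q)$ avoids $a$ and $b$, its whole intersection with the line lies within $ab$. So $zq$ meets $ab$.

The set $D_1(p)\cup D_1(q)$ contains $pq$ and is star-shaped about $z$. It thus contains the triangle $pzq$, which consequently avoids $a,b$. This triangle meets the line in an interval within $ab$, and the interval contains a point of $pq$. ∎

**Lemma 8.** *Let $|pq|\le1$. On each side of the gap, the points of all collisions that straddle it lie in a closed disc of radius $3|pq|$.*

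*Proof.* Put $p=(-g,0)$, $q=(g,0)$ and $X=(x,0)$. Write $b=X+ru(\theta)$ and $a=X-r'u(\theta)$, with $\sin\theta>0$ and, by symmetry, $\cos\theta\ge0$. We have $r,r'\ge1-g\ge\frac12$ and $r+r'<2$, so $|r-1|\le g$. The condition $|bq|\ge1$ gives
$$2(g-x)\cos\theta\le r-\frac1r+\frac{(g-x)^2}{r}\le2(r-1)+2(g-x)^2 .$$
Likewise $|ap|\ge1$ gives $2(g+x)\cos\theta\le2(r'-1)+2(g+x)^2$. Adding the two inequalities yields $\cos\theta\le2g$. Thus $b$ is within $|x|+|r-1|+2\cos\theta\le6g$ of $(0,1)$. Similarly, $a$ is within $6g$ of $(0,-1)$. ∎

**Caps.** Fix a side of the gap, and let $w$ be the point on the other side with $|wp|=|wq|=2$. The *cap* on the chosen side consists of the points $y\in D_3(w)$ on that side for which $wy$ crosses $pq$.

Since $\angle pwq<60^\circ$, any two points of a cap are less than $3$ apart. The corners $w+\frac32(p-w)$ and $w+\frac32(q-w)$ are the points of its closure farthest from $M$. Their squared distance from $M$ is $1+|pq|^2/2<3$. Hence a cap lies in $D_{\sqrt3}(M)$.

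**Lemma 9.** *Let $\gamma$ be a shortest path, and let $(\gamma(\sigma),y)$ be a collision that straddles $pq$. Then at least one of the following holds.*

*(i) The point $y$ lies in the cap on its side.*

*(ii) An endpoint of $\gamma$ lies in $D_3(y)\cap D_3(M)$, and not strictly on $y$'s side of the line $pq$.*

*Proof.* Consider the component of $\gamma^{-1}(D_2(y))$ that contains $\sigma$, and let $a$ be a point of this part of $\gamma$ nearest to $y$. By Lemma 6, $(a,y)$ straddles $pq$, say at $X$. If $a$ is an endpoint of $\gamma$, then (ii) holds. Otherwise $\gamma$ is perpendicular to $ay$ at $a$. Let $w'$ be the point at distance $1$ beyond $a$ on the ray from $y$ through $a$.

Suppose that $|w'p|<2$, and consider the triangle $w'Xp$. Since $a$ lies on $w'X$, we have $|ap|\le\max(|w'p|,|Xp|)<2$, so the triangle lies in $D_2(a)$. By Lemma 6 its vertices lie in $D_3(y)\cap D_3(M)$, and none is strictly on $y$'s side.

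Follow $\gamma$ from $a$ into the triangle. If it ends there, (ii) holds. Otherwise, by Lemma 1(i), it returns to the boundary after length less than $\pi$, and not on the side $w'X$. It cannot meet the side $Xp$, which lies in the gap. So it meets $w'p$. The meeting point is outside $D_1(p)$, and by Lemma 1(i) outside $D_1(w')$. This contradicts $|w'p|<2$.

We may thus assume $|w'p|\ge2$, and likewise $|w'q|\ge2$. Writing $X=\lambda p+(1-\lambda)q$, we get
$$|w'X|^2=\lambda|w'p|^2+(1-\lambda)|w'q|^2-\lambda(1-\lambda)|pq|^2\ge|wX|^2 .$$
Hence $|wX|+|Xy|\le|w'y|<3$, and $y\in D_3(w)$. If $wy$ did not cross $pq$, the triangle $wXy$ would contain $p$ or $q$, say $p$. Then $3\le|wp|+|py|\le|wX|+|Xy|<3$, which is impossible. So (i) holds. ∎

### 4.2 Dodging

For shortest paths $\gamma\colon[0,L]\to\mathcal F$ and $\delta\colon[0,L']\to\mathcal F$, the *collision set* is
$$\{(\sigma,\tau)\in[0,L]\times[0,L']:\ |\gamma(\sigma)-\delta(\tau)|<2\}.$$

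**Lemma 10.** *Any two points of a component $Z$ of the collision set are joined in $Z$ by a path that is monotone in both coordinates.*

*Proof.* Since $Z$ is relatively open, the points are joined by an axis-parallel polygonal path in $Z$. Take one with the fewest links. If it is not monotone, three consecutive links form a U-turn. Slide the middle link along the other two until one of them vanishes.

At the ends of the sliding link, the distance between the robots stays below some constant $d<2$. As long as the link lies in $Z$, Lemma 1(ii) shows that the distance is largest at one of its ends, and hence below $d$. By continuity the link never leaves $Z$. We obtain a path with fewer links, a contradiction. ∎

A *visit* of $\gamma$ to a point $b\in\mathcal F$ is a component of $\gamma^{-1}(D_2(b))$. Its image either lies in the core $N(b)$ or avoids it. In the latter case the visit is *remote*.

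**Lemma 11.** *Let $b$ lie in a component of $\mathcal F$ of diameter at least $3$. Let $\gamma$ be a shortest path each of whose endpoints is $b$ or is at least $5$ away from $b$. Let $I=(\sigma_1,\sigma_2)$ be a remote visit of $\gamma$ to $b$.*

*Then two robots can move without collision from $(\gamma(\sigma_1),b)$ to $(\gamma(\sigma_2),b)$, both staying in $\overline D_4(b)$. If the component of $b$ has a point at least $5$ away from $b$, they can stay in $\overline D_{2\sqrt3}(b)$. This motion, called a* dodge, *can be computed in polynomial time.*

*Proof.* By Lemmas 6 and 7, all collisions $(\gamma(\sigma),b)$ with $\sigma\in I$ straddle one gap $pq$. Let $C$ be the cap on $b$'s side.

Alternative (ii) of Lemma 9 cannot occur for $\gamma$ and a point $y$ on $b$'s side. Indeed, the endpoint in question would differ from $b$, yet lie in $D_3(M)\subset D_5(b)$. In particular $b\in C$.

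The component of $b$ is not contained in $C$, since its diameter is at least $3$. Let $\delta$ be a shortest path from $b$ to a point outside $C$. If possible, choose this point at least $5$ away from $b$. Let $Z$ be the component of the collision set that contains $I\times\{0\}$.

*The region $Z$ is confined.* Let $(\sigma,\tau)\in Z$. By Lemma 6 the corresponding collision straddles $pq$, with $\delta(\tau)$ on $b$'s side. Hence $\delta(\tau)\in C$, so $\tau\ne L'$ and $|\delta(\tau)-b|<3$. The point $\gamma(\sigma)$ lies on the other side, and in $D_2(M)\subset D_4(b)$. Hence $\sigma\ne0,L$.

Suppose that $\delta$ ends at least $5$ away from $b$. Apply Lemma 9 to $\delta$ and $y=\gamma(\sigma)$. In case (i), both $y$ and $b$ lie in $D_{\sqrt3}(M)$, so $|yb|<2\sqrt3$. In case (ii), the endpoint must be $b$, because the other one is outside $D_3(M)$. Then $|yb|<3$. Thus the closure of $Z$ satisfies the claimed distance bounds.

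*Going around $Z$.* The projection of $Z$ to the $\tau$-axis is an interval $[0,h)$. By Lemma 10, the section at height $\tau$ is an interval $(\ell(\tau),r(\tau))$, and the section at height $0$ is $I$. The same lemma shows that $\ell$ is first nonincreasing and then nondecreasing, and that $r$ behaves in the opposite way.

Go up the graph of $\ell$, across at height $h$, and down the graph of $r$, filling jumps with horizontal segments. This curve leads from $(\sigma_1,0)$ to $(\sigma_2,0)$, and consists of a bounded number of monotone arcs. It lies in $\overline Z\setminus Z$. Since $Z$ is a component of a relatively open set, the curve avoids the whole collision set. It is the required motion.

Each pair of pieces of $\gamma$ and $\delta$ contributes a semi-algebraic set of constant complexity, after rational parametrization. So $Z$ can be computed in polynomial time. If there is no point $5$ away from $b$, try both ends of a diameter of the component as the end of $\delta$. At least one lies outside $C$. ∎

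A path may need many dodges near one position. The next lemma shows that most of them are then short.

**Lemma 12.** *For $b$ and $\gamma$ as in Lemma 11, the dodges for all remote visits to $b$ have total length $O(\lambda)$, where $\lambda$ is the length of $\gamma$ inside $D_{5/2}(b)$.*

*Proof.* The two projections of a region $Z$ correspond to subpaths of $\gamma$ and $\delta$ in $D_2(M)$. The dodge traverses each of them a bounded number of times. They are shortest paths, so by Lemma 2 every dodge has length $O(1)$.

Let $I_1,\dots,I_k$ be all visits to $b$, in order. Between $I_i$ and $I_{i+1}$, choose a parameter $\xi_i$ that maximizes the distance to $b$. Put $\xi_0=0$ and $\xi_k=L$. The *window* of $I_i$ is $[\xi_{i-1},\xi_i]$; denote its length by $d_i$. It contains a piece of length $\min(d_i,1/20)$ that is mapped into $D_{5/2}(b)$. Windows have disjoint interiors. So it suffices to show that the dodge for a remote visit $I_i$ has length $O(d_i)$ when $d_i\le1/20$.

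Such a visit is neither the first nor the last, since a remote first or last visit has a window of length at least $3$. By Lemma 1(ii), for $j=i-1,i$ there is an obstacle point $o_j$ on $b\gamma(\xi_j)$ at distance $1$ from $\gamma(\xi_j)$. The map that moves each point one unit towards $b$ is $1$-Lipschitz outside $D_1(b)$. Hence $|o_{i-1}o_i|\le d_i$.

Let $a$ be a point of $\gamma(I_i)$ nearest to $b$. At $a$, the tangent is perpendicular to the direction from $b$. Within the window, each of these two directions turns by at most $d_i$. So the polar angle about $b$ is strictly monotone on the window, and the ray from $b$ through $a$ meets $o_{i-1}o_i$. That segment is within $1+d_i$ of $b$, whereas $|ab|\ge2-d_i$. Thus $(a,b)$ straddles the gap $o_{i-1}o_i$.

By Lemma 6, so do all collisions in $Z$. By Lemma 8, each of the two subpaths has diameter at most $6d_i\le0.3$. By Lemma 1(i), each has length at most $12d_i$. ∎

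### 4.3 The algorithm

Call a finite set $P\subset\mathcal F$ *spacious* if one of the following holds.

(a) Its points are pairwise at least $2+2\sqrt3$ apart, and each shares its component of $\mathcal F$ with another point of $P$.

(b) Its points are pairwise at least $6$ apart, and each lies in a component of diameter at least $3$.

In both cases Lemma 11 applies to any $b\in P$ and any shortest path between points of $P$. Moreover, the two robots of a dodge at $b$ stay at least $2$ away from all other points of $P$.

**Lemma 13.** *Let robots occupy a subset of a spacious set $P$. Let $\gamma$ be a shortest path from an occupied position $s\in P$ to a vacant position $t\in P$. In polynomial time we can compute a motion of total length $O(|\gamma|)$ that vacates $s$, fills $t$, and leaves the occupancy of $P$ otherwise unchanged.*

*Proof.* Consider the cores of the occupied positions and of $t$. Their closures are disjoint. Put $x_0=s$. Given $x_i\ne t$, let $\gamma_i$ be the subpath that starts where $\gamma$ leaves $N(x_i)$ for the last time, and ends where it next enters one of these cores. Let that core be $N(x_{i+1})$. This gives distinct positions $x_0,\dots,x_k=t$ and disjoint subpaths, each of length more than $1$.

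For $i=k-1,\dots,0$, move the robot at $x_i$ to the vacant position $x_{i+1}$. It travels within $\overline D_2(x_i)$ to the beginning of $\gamma_i$, then along $\gamma_i$, and then within $\overline D_2(x_{i+1})$. The first and last parts meet no other aura, and have length $O(1)$ by Lemma 2.

Suppose that $\gamma_i$ meets the aura of another occupied position $b$. The ends of $\gamma_i$ lie outside that aura, so the whole visit lies within $\gamma_i$. The visit is remote, since $\gamma_i$ avoids $N(b)$. Replace it by a dodge, which returns the other robot to $b$.

Since $k\le|\gamma|$, the motion without dodges has length $O(|\gamma|)$. The discs $D_{5/2}(b)$, $b\in P$, are disjoint, so by Lemma 12 the dodges add $O(|\gamma|)$. ∎

**Theorem 14.** *Consider $m$ unlabeled unit-disc robots in a planar polygonal workspace with $n$ edges and any number of holes, with $\mu=\beta=2+2\sqrt3$. A solution exists if and only if the instance is balanced. In that case a solution of total length $O(\mathrm{OPT})$ can be computed in time polynomial in $m$ and $n$.*

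*Proof.* Balance is necessary. If it holds, $S\cup T$ is spacious by (a). Compute a perfect matching between $S$ and $T$ that minimizes the sum of the shortest-path distances. This sum is finite and at most $\mathrm{OPT}$. Apply Lemma 13 to the matched pairs, in any order. ∎

## 5 No bichromatic separation

We now assume only $\mu=18$. A robot may then be confined to a small component and block a passage permanently, as in Lemma 4. We show that such robots can be analyzed one at a time. Assume that the instance is balanced, as otherwise we reject it.

**Trapped robots.** Let $K_1,K_2,\dots$ be the components of $\mathcal F$ that contain a start position and have diameter less than $3$. Each $K_j$ contains exactly one start position $b_j$ and one target. We call its robot *trapped*. Let $S^\circ$ and $T^\circ$ be the remaining start and target positions. Their distances to each $b_j$ are at least $18$ and $15$, respectively.

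Let $Q_j$ be a regular hexagon of inradius $4$ about $b_j$, and let $E_j$ be the set of points within distance $1$ of $Q_j$. Then $E_j\subset D_6(b_j)$. Adding the hexagons as obstacles gives a polygonal workspace with free space $\mathcal F^\circ\supset S^\circ\cup T^\circ$. A robot in $\mathcal F^\circ$ is at least $5$ away from $b_j$, so it collides with no position in $K_j$.

**The passage graph.** Define the two-robot configuration spaces
$$\mathcal X_j=\{(a,y)\in(\mathcal F\cap E_j)\times K_j:\ |ay|\ge2\}.$$
The nodes of the *passage graph* $H$ are the components of $\mathcal F^\circ$ and the components of the sets $\mathcal X_j$. A component $C$ of $\mathcal F^\circ$ is adjacent to a component $Y$ of $\mathcal X_j$ if some $a\in C$ satisfies $(a,b_j)\in Y$. We call such a point $a$ a *portal*. The charge of a component of $H$ is the total charge of its nodes in $\mathcal F^\circ$.

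The components of a semi-algebraic set of fixed dimension and degree, and paths within them, can be computed in polynomial time [12]. Hence so can $H$.

**Lemma 15.** *If a solution exists, every component of $H$ has charge zero.*

*Proof.* Follow a robot that starts in $S^\circ$. At each time it lies in $\mathcal F^\circ$, or it forms a point of some $\mathcal X_j$ with the robot in $K_j$. This assigns a closed set of times to each node of $H$. These finitely many sets cover the time interval.

If a time belongs to two nodes, the robot is at a point $a\in\mathcal F^\circ\cap E_j$. The connected set $\{a\}\times K_j$ lies in $\mathcal X_j$, so the two nodes are adjacent. The robot therefore starts and ends in the same component of $H$. ∎

**Lemma 16.** *If every component of $H$ has charge zero, a solution can be computed in polynomial time.*

*Proof.* **Substitute targets.** We replace each $t\in T^\circ$ by a point $t^*$. If $t$ is at least $6$ away from $S^\circ$, put $t^*=t$. Otherwise there is a unique $s\in S^\circ$ with $|st|<6$, and distinct targets give distinct points $s$. There are two cases.

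- If the component of $t$ in $\mathcal F^\circ$ leaves $D_6(s)$, follow a path in it from $t$ until it first meets $\partial D_6(s)$. Call that point $t^*$.
- Otherwise the component contains no portal, so it is an isolated node of $H$. It has charge zero, and must therefore contain $s$. Put $t^*=s$.

In both cases a path in $\mathcal F^\circ\cap\overline D_6(s)$ joins $t^*$ to $t$.

Let $T^*$ be the set of substitutes, and put $P=S^\circ\cup T^*$. Distinct discs $\overline D_6(s)$ are at least $6$ apart. A disc $\overline D_6(s)$ containing a target $t$ lies in $\overline D_{12}(t)$, so it is at least $6$ away from all other targets. It follows that distinct points of $P$ are at least $6$ apart.

Each point of $P$ is at least $12$ away from every $b_j$, and hence at least $6$ away from $E_j$. Its component in $\mathcal F^\circ$ either reaches some $E_j$, or is a component of $\mathcal F$ of diameter at least $3$. Thus $P$ is spacious in $\mathcal F^\circ$, by (b).

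**Filling the substitutes.** Match $S^\circ$ to $T^*$ within the components of $H$, matching common points to themselves. For each remaining pair, a path in $H$ gives a curve from the start to the substitute. The curve consists of shortest paths in $\mathcal F^\circ$ and of *passages*. A passage joins two portals $a,a'$, and is the first coordinate of a path in $\mathcal X_j$ from $(a,b_j)$ to $(a',b_j)$.

Cut this curve at the cores, and move a chain of robots as in Lemma 13. Passages stay at least $6$ away from $P$. So they are never cut, and they can be executed together with the trapped robot without disturbing any other robot. Each shortest path on the curve ends at portals or points of $P$. Hence Lemma 11, applied in $\mathcal F^\circ$, handles its remote visits. These motions stay in $\mathcal F^\circ$ and thus avoid the trapped robots.

**Finishing.** Move the robots one at a time from $t^*$ to $t$ within their discs $\overline D_6(s)$. The distance bounds above show that no collision occurs. Finally, move each trapped robot to its target within $K_j$. ∎

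**Theorem 17.** *Consider $m$ unlabeled unit-disc robots in a planar polygonal workspace with $n$ edges and any number of holes, with $\mu=18$ and no bichromatic separation. In time polynomial in $m$ and $n$, we can compute a solution or determine that none exists.*

*Such an instance is solvable whenever it is balanced and every component of $\mathcal F$ that contains a start position has diameter at least $3$. In particular, a balanced instance with $\mu=18$ is solvable if $\beta=3$ or if $\mathcal F$ is connected.*

*Proof.* The first statement follows from Lemmas 15 and 16. If no robot is trapped, $H$ consists of the components of $\mathcal F$, and the charge condition is just balance. No robot is trapped when $\beta=3$, or when $\mathcal F$ is connected and $m\ge2$. The case $m=1$ is immediate. ∎

By Lemma 4, the value $3$ cannot be lowered for any $\mu$.

## 6 Conclusion

For unlabeled unit discs in the plane, constant separation makes both simplicity of the workspace and clearance from obstacles unnecessary. The common separation $\mu=\beta$ needed to solve every balanced instance is $4$ in simple polygons [3, 5]. With holes it lies between $4.8$ and $2+2\sqrt3<5.47$. We have not determined its exact value.

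We have not optimized the constant $18$, the running times or the approximation factor, and Theorem 17 gives no bound on the length of the plan. Can the additive error $O(m)$ of [14] be achieved without clearance? What is the complexity of the problem with holes at separation $4$? Finally, Lemma 6 uses little about discs. For which other planar robots does separation alone suffice?
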